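\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mo}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mD}{\mathfrak{D}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\st}{{*}}
\newcommand{\inc}[4]{#1[#2]\leq #3[#4]}

\title{A Chase-Free Proof of the Dichotomy for\\ Inclusion Dependencies on K-Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hannula, Ismikhanov and Virtema have shown that entailment of inclusion dependencies on databases annotated by a non-trivial positive commutative monoid has one of two axiomatisations. The three standard rules suffice when the monoid is weakly absorptive, and weak symmetry must be added when it is weakly cancellative. On balanced databases, the balance axiom is added in both cases. Their proof rests on the termination of an additive chase and on a division of the weakly absorptive monoids into three kinds. We give a short, self-contained proof of the whole dichotomy that uses no chase and no such division. On each side of the dichotomy, a single formula defines a counterexample to any underivable dependency, and a formula of the same shape gives all of its marginals.
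\end{abstract}

\section{Introduction}

In the framework of \citet{GKT07}, the tuples of a database carry weights from an algebraic structure $\Mo$. Boolean weights give ordinary relations, natural numbers give bags, and non-negative reals cover probability distributions. An \emph{inclusion dependency} (IND) $\inc{R}{\vec A}{S}{\vec B}$ requires that no sequence of values has more weight in the columns $\vec A$ of $R$ than in the columns $\vec B$ of $S$. Which inferences between INDs are valid depends on the weights.

\begin{example}[Orders and stock]
Consider the INDs
\[
\inc{\mathsf{Order}}{\mathit{item}}{\mathsf{Stock}}{\mathit{item}}
\qquad\text{and}\qquad
\inc{\mathsf{Stock}}{\emptyset}{\mathsf{Order}}{\emptyset}.
\]
For bags, they say that the stock of each item covers its orders, and that the total stock is at most the total ordered. No item can then be in surplus, so $\inc{\mathsf{Stock}}{\mathit{item}}{\mathsf{Order}}{\mathit{item}}$. This inference is called \emph{weak symmetry}. It fails for sets, where the second IND only says that something is ordered if something is in stock.
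\end{example}

\citet*{HIV26} proved that every non-trivial positive commutative monoid behaves either like sets or like bags. If $a\oplus b=b$ for some $a\neq 0$ and some $b$, the monoid is \emph{weakly absorptive}, and the standard rules for INDs are sound and complete. Otherwise it is \emph{weakly cancellative}, and the standard rules with weak symmetry are sound and complete.\footnote{We follow the numbered theorems of that paper. Its abstract interchanges the two cases.} For \emph{balanced} databases, whose relations all have the same total weight, one adds the balance axiom.

Their proof for weakly cancellative monoids runs an additive chase that repairs one violated inequality at a time, and its main difficulty is to show that the repairs stop. Their proof for weakly absorptive monoids has three cases, determined by whether there is an infinite chain of absorbing elements and, if not, by the order on a suitable cyclic submonoid. All three cases use the classical chase, and one also uses the additive chase.

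\medskip
\noindent\textbf{Our contributions.}
We prove all four statements of the dichotomy (Table~\ref{tab:results}) by writing the counterexamples down. To refute an underivable IND of arity $n$, we use the values $\st,1,\dots,n$, and call a sequence of values \emph{full} if it contains all of $1,\dots,n$. Derivability tells us which full tuples to include. These tuples satisfy the required inequalities at full sequences, but may break them elsewhere.

The main new ingredient is a \emph{background} weight that is zero on full sequences, positive on all others, and has the same marginal on any two lists of attributes of equal length. In a weakly absorptive monoid, the background absorbs every unwanted contribution, and nothing more is needed. In a weakly cancellative monoid, we cancel the unwanted contributions by alternating signs, and add enough background to make the weights non-negative. The proof relies on no earlier completeness theorem. We do not reprove the results of \citet{HIV26} about the additive chase itself, as the dichotomy no longer depends on them.

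\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Monoid & Databases & Additional rules & \citet{HIV26} & Here\\
\midrule
weakly cancellative & all & weak symmetry & Theorem 18 & Theorem~\ref{thm:wc}\\
weakly cancellative & balanced & weak symmetry, balance & Corollary 19 & Corollary~\ref{cor:wc}\\
weakly absorptive & all & none & Theorem 26 & Theorem~\ref{thm:wa}\\
weakly absorptive & balanced & balance & Corollary 27 & Corollary~\ref{cor:wa}\\
\bottomrule
\end{tabular}
\caption{The dichotomy for non-trivial positive commutative monoids. In each row, the standard rules and the additional rules form a sound and complete system.}
\label{tab:results}
\end{table}

\medskip
\noindent\textbf{Related work.}
The Boolean case is due to \citet{CFP84}, and the case of a single relation with non-negative real weights to \citet[Theorem~33]{HV22}. Both proofs use a chase. The only earlier proof of the general dichotomy that we know is that of \citet{HIV26}.

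Several of our ingredients have precedents. Our marked tuples turn the invariant of the chase argument of \citet{CFP84} into a definition. Weighting full tuples by an absorbed element $a$, and other tuples by multiples of an absorbing element $b$, is taken from the proof of \citet[Theorem~25]{HIV26}, where the multiples are computed by the additive chase. The soundness arguments of Section~\ref{sec:ind} also follow that paper. For unweighted relations, \citet{Hag25} avoids the chase by starting from all two-valued tuples and deleting some according to the derivable INDs. Finally, alternating sums with vanishing lower marginals are familiar as null designs in combinatorics, as is making a signed solution non-negative by adding a large symmetric one \citep{GJ73,Wil73,GLL80}.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Throughout, $\Mo=(K,\oplus,0)$ is a commutative monoid that is \emph{non-trivial} ($K\neq\{0\}$) and \emph{positive} ($a\oplus b=0$ only if $a=b=0$). Examples are $\N$ with addition and the Boolean monoid $\B=(\{0,1\},\vee,0)$.

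We write $a\leq b$ if $a\oplus c=b$ for some $c\in K$. This \emph{natural order} is a preorder, and inequalities in it can be added. By positivity, $a\leq 0$ holds only for $a=0$. For $k\in\N$, let $ka$ be the sum of $k$ copies of $a$. Then $(k+\ell)a=ka\oplus\ell a$, so $k\leq\ell$ implies $ka\leq\ell a$.

\begin{definition}
The monoid $\Mo$ is \emph{weakly absorptive} if it has elements $a\neq0$ and $b$ with $a\oplus b=b$. Otherwise it is \emph{weakly cancellative}.
\end{definition}

Fix an infinite set of constants and a \emph{schema} $\sch$, that is, a finite set of relation names $T$, each with a finite set $\Att(T)$ of attributes. A \emph{$T$-tuple} maps $\Att(T)$ to constants. A \emph{$\Mo$-database} $\mD$ gives, for each $T\in\sch$, a weight $T^{\mD}(t)\in K$ to every $T$-tuple $t$, with only finitely many weights non-zero.

An \emph{expression} has the form $T[\vec X]$, where $T\in\sch$ and $\vec X$ is a possibly empty sequence of distinct attributes of $T$. Its \emph{length} is $|\vec X|$. Its \emph{marginal} at a sequence $u$ of $|\vec X|$ constants is
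\[
T^{\mD}[\vec X](u)=\bigoplus_{t(\vec X)=u}T^{\mD}(t).
\]
For empty $\vec X$, this is the \emph{total weight} $T^{\mD}[\emptyset]$. A database is \emph{balanced} if the total weights of its relations are all equal.

\section{Inclusion Dependencies}\label{sec:ind}

An IND of \emph{arity} $k$ is a statement $\inc{T}{\vec X}{U}{\vec Y}$ whose sides are expressions of length $k$. It holds in $\mD$ if $T^{\mD}[\vec X](u)\leq U^{\mD}[\vec Y](u)$ for all $u$. We write $\Sigma\models_{\Mo}\tau$ if $\tau$ holds in every $\Mo$-database in which all members of $\Sigma$ hold, and $\Sigma\models^{\mathrm b}_{\Mo}\tau$ for the same notion restricted to balanced databases. Neither notion depends on the ambient schema, since unused relations can be dropped, or added with any desired total weight.

The inference rules are listed below. The first three are the \emph{standard rules}.
\begin{description}
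\item[Reflexivity.] Infer $e\leq e$ for any expression $e$.
\item[Transitivity.] From $e\leq e'$ and $e'\leq e''$, infer $e\leq e''$.
\item[Projection and permutation.] From $\inc{T}{X_1,\dots,X_k}{U}{Y_1,\dots,Y_k}$, infer the IND
$\inc{T}{X_{p_1},\dots,X_{p_\ell}}{U}{Y_{p_1},\dots,Y_{p_\ell}}$, where $\ell\geq0$ and $p_1,\dots,p_\ell\in[k]$ are distinct.
\item[Weak symmetry.] From $\inc{T}{\vec X}{U}{\vec Y}$ and $\inc{U}{\emptyset}{T}{\emptyset}$, infer $\inc{U}{\vec Y}{T}{\vec X}$.
\item[Balance.] Infer $\inc{U}{\emptyset}{T}{\emptyset}$ for any $T,U\in\sch$.
\end{description}
When balance is available, the second premise of weak symmetry is automatic, and the rule becomes plain symmetry.

\begin{proposition}\label{prop:sound}
The standard rules are sound on $\Mo$-databases, and balance is sound on balanced ones. If $\Mo$ is weakly cancellative, weak symmetry is sound on $\Mo$-databases as well.
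\end{proposition}
\begin{proof}
Reflexivity and transitivity hold because $\leq$ is a preorder. Each inequality required by the conclusion of projection and permutation is a sum of inequalities supplied by its premise. Balance holds in balanced databases by definition.

Suppose $\Mo$ is weakly cancellative and the premises of weak symmetry hold in $\mD$. For each of the finitely many $u$ at which either marginal is non-zero, choose $c_u$ with $U^{\mD}[\vec Y](u)=T^{\mD}[\vec X](u)\oplus c_u$. Summing gives $U^{\mD}[\emptyset]=T^{\mD}[\emptyset]\oplus c$, where $c=\bigoplus_u c_u$. The second premise provides $d$ with
\[
T^{\mD}[\emptyset]=U^{\mD}[\emptyset]\oplus d=T^{\mD}[\emptyset]\oplus c\oplus d.
\]
Thus $c\oplus d=0$, and by positivity every $c_u$ is $0$. The two marginals are therefore equal.
\end{proof}

The two sides of the dichotomy do differ. Suppose $a\oplus b=b$ with $a\neq0$, and take the unary relations $T=\{1\mapsto b\}$ and $U=\{1\mapsto b,\ 2\mapsto a\}$. They form a balanced database in which $\inc{T}{X}{U}{Y}$ holds and its converse fails. So weak symmetry is unsound for every weakly absorptive monoid, such as $\B$, and cannot be derived from the other rules.

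\section{Background and Marked Words}\label{sec:tools}

This section sets up the two objects shared by the completeness proofs. Neither involves the monoid. Let $\Gamma$ be a set of INDs over $\sch$ that is closed under the standard rules, and let
\[
\tau\;=\;\inc{R}{A_1,\dots,A_n}{S}{B_1,\dots,B_n}
\]
be an IND over $\sch$ that is not in $\Gamma$. We allow $n=0$.

Let $m=\max_{T\in\sch}|\Att(T)|$, and let $V=\{\st,1,\dots,n\}$ be a set of $n+1$ constants. A \emph{word} is a sequence over $V$ of length at most $m$. It is \emph{full} if every $i\in[n]$ occurs in it; for $n=0$, all words are full.

From now on, all tuples take their values in $V$. Our databases give weight $0$ to every other tuple, so INDs need only be checked at words. We fix an order on each $\Att(T)$, regard $T$-tuples as words, and let $T$ also denote the expression listing all attributes of $T$ in that order. Given $T[\vec X]$ and a word $u$ of length $|\vec X|$, the \emph{padding} of $u$ is the $T$-tuple that equals $u$ on $\vec X$ and $\st$ elsewhere.

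\medskip
\noindent\textbf{Background.}
For a word $u$, put
\[
\beta(u)=n^{\,m-|u|}\cdot\bigl|\{i\in[n] : i\text{ does not occur in }u\}\bigr|,
\]
with $0^0=1$. Then $\beta(u)=0$ if $u$ is full, and $\beta(u)\geq1$ otherwise.

\begin{lemma}\label{lem:background}
For every expression $T[\vec X]$ and word $u$ of length $|\vec X|$, summing over $T$-tuples gives
\[
\sum_{t(\vec X)=u}\beta(t)=\beta(u).
\]
\end{lemma}
\begin{proof}
Let $k=|\Att(T)|$, and count the contribution of each $i\in[n]$ to the sum. If $i$ occurs in $u$, it contributes nothing. Otherwise it is absent from exactly $n^{k-|u|}$ of the tuples $t$, since each attribute outside $\vec X$ may take any of the $n$ values in $V\setminus\{i\}$. It then contributes $n^{k-|u|}\cdot n^{m-k}=n^{m-|u|}$.
\end{proof}

\noindent\textbf{Marked words.}
Let $e=T[X_1,\dots,X_k]$. A word of length $k$ is \emph{marked for $e$} if every $i\in[n]$ occurs in it exactly once, say at position $p_i$, and
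\[
\inc{R}{A_1,\dots,A_n}{T}{X_{p_1},\dots,X_{p_n}}\quad\text{belongs to }\Gamma.
\]
Let $M(e)$ be the set of these words. Put $\mu_e(u)=1$ if $u\in M(e)$, and $\mu_e(u)=0$ otherwise.

\begin{lemma}\label{lem:marked}
The marked words have the following properties.
\begin{enumerate}
\item\label{it:tau} The word $(1,\dots,n)$ lies in $M(R[\vec A])$ but not in $M(S[\vec B])$.
\item\label{it:mono} If $\inc{T}{\vec X}{U}{\vec Y}$ is in $\Gamma$, then $M(T[\vec X])\subseteq M(U[\vec Y])$.
\item\label{it:bij} The map $s\mapsto s(\vec X)$ is a bijection from $\{s\in M(T): s(\vec X)\text{ is full}\}$ onto $M(T[\vec X])$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~\ref{it:tau} holds by reflexivity and because $\tau\notin\Gamma$. For item~\ref{it:mono}, project the given IND to the positions $p_1,\dots,p_n$ of a marked word and apply transitivity. For item~\ref{it:bij}, if $s\in M(T)$ and $s(\vec X)$ is full, then the only occurrences of $1,\dots,n$ in $s$ lie within $\vec X$, so $s$ is the padding of $s(\vec X)$. Moreover, a word and its padding place $1,\dots,n$ on the same attributes. Hence the word is marked for $T[\vec X]$ exactly when its padding is marked for $T$.
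\end{proof}

\section{Weakly Cancellative Monoids}\label{sec:wc}

We keep the notation of Section~\ref{sec:tools}. A marked tuple contributes to the marginal on $\vec X$ even when its restriction to $\vec X$ is not full. To remove such contributions, we replace the tuple by an alternating sum.

For words $s$ and $u$ of equal length, let $\chi_s(u)=(-1)^j$ if $u$ arises from $s$ by changing exactly $j\geq0$ entries from $[n]$ into $\st$. Let $\chi_s(u)=0$ if $u$ does not arise in this way. For an expression $e$ and a word $u$ of the same length, put
\[
\delta_e(u)=\sum_{s\in M(e)}\chi_s(u).
\]
This sum has at most $N=(n+1)^m$ terms. Also, a marked word ceases to be full as soon as one of its entries from $[n]$ is changed into $\st$. Therefore
\begin{equation}\label{eq:delta}
|\delta_e(u)|\leq N\ \text{ for all }u,
\qquad\text{and}\qquad
\delta_e(u)=\mu_e(u)\ \text{ for full }u.
\end{equation}

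\begin{example}
Let $R$ have attributes $A,B,C$, and let $\tau$ be $\inc{R}{A,B}{R}{B,A}$. Let $\Gamma$ be the closure of $\inc{R}{B,C}{R}{A,B}$ under the standard rules and weak symmetry. The marked tuples are $12\st$ and $\st12$. By themselves they violate $\inc{R}{B,C}{R}{A,B}$ at the word $2\st$. Written as a formal sum of words,
\[
\delta_R=(12\st-1\st\st-\st2\st+\st\st\st)+(\st12-\st1\st-\st\st2+\st\st\st).
\]
On the columns $A,B$ the second bracket cancels, and on $B,C$ the first one does. Both marginals equal $12-1\st-\st2+\st\st$.
\end{example}

\begin{lemma}\label{lem:signed}
For every expression $T[\vec X]$ and word $u$ of length $|\vec X|$, summing over $T$-tuples gives
\[
\sum_{t(\vec X)=u}\delta_T(t)=\delta_{T[\vec X]}(u).
\]
\end{lemma}
\begin{proof}
Fix $s\in M(T)$ and consider $\sum_{t(\vec X)=u}\chi_s(t)$. If $s(\vec X)$ is not full, then $s(Z)\neq\st$ for some attribute $Z$ outside $\vec X$. Every non-zero term has $t(Z)\in\{s(Z),\st\}$. Switching between these two values preserves $t(\vec X)$ and reverses the sign, so the sum is $0$. If $s(\vec X)$ is full, then $s$ equals $\st$ outside $\vec X$. Only the padding of $u$ can then contribute, and the sum is $\chi_{s(\vec X)}(u)$. Now add over $s\in M(T)$ and apply Lemma~\ref{lem:marked}(\ref{it:bij}).
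\end{proof}

\begin{theorem}\label{thm:wc}
Suppose the non-trivial positive commutative monoid $\Mo$ is weakly cancellative, and $\Sigma\cup\{\tau\}$ is a finite set of INDs. Then $\Sigma\models_{\Mo}\tau$ if and only if $\tau$ is derivable from $\Sigma$ by the standard rules and weak symmetry.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:sound} gives soundness. For completeness, let $\Gamma$ be the closure of $\Sigma$ under these rules, and suppose $\tau\notin\Gamma$. For $T\in\sch$, put
\[
H(T)=\{U\in\sch : \inc{U}{\emptyset}{T}{\emptyset}\text{ is in }\Gamma\}.
\]
By reflexivity, $T\in H(T)$. For an expression $e=T[\vec X]$ and a word $u$ of the same length, define
\[
w_e(u)=2N\,|H(T)|\,\beta(u)+\delta_e(u).
\]
By \eqref{eq:delta}, this integer equals $\mu_e(u)$ if $u$ is full, and is at least $2N-N$ otherwise. So it is never negative. Choose any $a\neq0$ in $K$, and define $\mD$ by $T^{\mD}(t)=w_T(t)\,a$. Lemmas~\ref{lem:background} and~\ref{lem:signed} give all its marginals:
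\begin{equation}\label{eq:wc}
T^{\mD}[\vec X](u)=w_{T[\vec X]}(u)\,a.
\end{equation}
At the full word $(1,\dots,n)$, the two sides of $\tau$ have marginals $a$ and $0$, by Lemma~\ref{lem:marked}(\ref{it:tau}). Since $a\not\leq0$, the IND $\tau$ fails in $\mD$.

Now let $\inc{T}{\vec X}{U}{\vec Y}$ be in $\Gamma$. By \eqref{eq:wc}, it holds in $\mD$ provided that $w_{T[\vec X]}(u)\leq w_{U[\vec Y]}(u)$ for all $u$. For full $u$, this is Lemma~\ref{lem:marked}(\ref{it:mono}). So assume that $u$ is not full, and thus $\beta(u)\geq1$. Projection puts $\inc{T}{\emptyset}{U}{\emptyset}$ in $\Gamma$, so $H(T)\subseteq H(U)$ by transitivity.
\begin{itemize}
\item If $H(T)\neq H(U)$, then $w_{U[\vec Y]}(u)-w_{T[\vec X]}(u)\geq 2N\beta(u)-2N\geq0$ by \eqref{eq:delta}.
\item If $H(T)=H(U)$, then $U\in H(T)$, so weak symmetry puts $\inc{U}{\vec Y}{T}{\vec X}$ in $\Gamma$. Lemma~\ref{lem:marked}(\ref{it:mono}) gives $M(T[\vec X])=M(U[\vec Y])$, and hence $w_{T[\vec X]}=w_{U[\vec Y]}$.
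\end{itemize}
Thus all of $\Sigma\subseteq\Gamma$ holds in $\mD$, and $\Sigma\not\models_{\Mo}\tau$.
\end{proof}

\begin{corollary}\label{cor:wc}
Under the assumptions of Theorem~\ref{thm:wc}, $\Sigma\models^{\mathrm b}_{\Mo}\tau$ if and only if $\tau$ is derivable from $\Sigma$ by the standard rules, weak symmetry and balance.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:sound} gives soundness. For completeness, carry out the same construction with $\Gamma$ closed under balance as well. We need only check that $\mD$ is balanced. All INDs of arity $0$ now lie in $\Gamma$, so $n\geq1$ and $H(T)=\sch$ for every $T$. The empty word $\varepsilon$ is then not full, so $M(T[\emptyset])$ is empty. By \eqref{eq:wc}, every relation has total weight $\bigl(2N\,|\sch|\,\beta(\varepsilon)\bigr)a$.
\end{proof}

\section{Weakly Absorptive Monoids}\label{sec:wa}

With absorption, no signs are needed, and the proof uses only Section~\ref{sec:tools} and soundness.

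\begin{theorem}\label{thm:wa}
Suppose the positive commutative monoid $\Mo$ is weakly absorptive, and $\Sigma\cup\{\tau\}$ is a finite set of INDs. Then $\Sigma\models_{\Mo}\tau$ if and only if $\tau$ is derivable from $\Sigma$ by the standard rules.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:sound} gives soundness. For completeness, let $\Gamma$ be the closure of $\Sigma$ under the standard rules, and suppose $\tau\notin\Gamma$. Choose $a\neq0$ and $b$ with $a\oplus b=b$, and define $\mD$ by
\[
T^{\mD}(t)=\beta(t)\,b\;\oplus\;\mu_T(t)\,a.
\]
By Lemma~\ref{lem:background}, $T^{\mD}[\vec X](u)=\beta(u)\,b\oplus ka$, where $k$ counts the $s\in M(T)$ with $s(\vec X)=u$. If $u$ is full, then $\beta(u)=0$, and $k=\mu_{T[\vec X]}(u)$ by Lemma~\ref{lem:marked}(\ref{it:bij}). Otherwise $\beta(u)\geq1$, and one copy of $b$ absorbs all $k$ copies of $a$. Hence
\begin{equation}\label{eq:wa}
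T^{\mD}[\vec X](u)=
\begin{cases}
\mu_{T[\vec X]}(u)\,a & \text{if $u$ is full,}\\
\beta(u)\,b & \text{otherwise.}
\end{cases}
\end{equation}
Every IND in $\Gamma$ holds at full words by Lemma~\ref{lem:marked}(\ref{it:mono}), and holds with equality at all other words. At $(1,\dots,n)$, the two sides of $\tau$ have marginals $a$ and $0$, by Lemma~\ref{lem:marked}(\ref{it:tau}). So $\Sigma$ holds in $\mD$ and $\tau$ fails.
\end{proof}

\begin{corollary}\label{cor:wa}
Under the assumptions of Theorem~\ref{thm:wa}, $\Sigma\models^{\mathrm b}_{\Mo}\tau$ if and only if $\tau$ is derivable from $\Sigma$ by the standard rules and balance.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:sound} gives soundness. For completeness, carry out the same construction with $\Gamma$ closed under balance as well. Then $n\geq1$, so the empty word $\varepsilon$ is not full. By \eqref{eq:wa}, every relation has total weight $\beta(\varepsilon)\,b$, so $\mD$ is balanced.
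\end{proof}

It matters here that the total weights come out equal. When the natural order is not antisymmetric, a database can satisfy every instance of the balance axiom without being balanced. For instance, in the three-element monoid $\{0,b,2b\}$ with $3b=b$, the distinct weights $b$ and $2b$ satisfy $b\leq 2b\leq b$.

\section{Conclusion}

Theorems~\ref{thm:wc} and~\ref{thm:wa} and their corollaries give the dichotomy of \citet{HIV26} for all non-trivial positive commutative monoids, with and without balance. Both counterexamples combine the same background with the same marked tuples, and use at most $n+1$ constants to refute an IND of arity $n$. They differ in whether the unwanted marginals of the marked tuples are cancelled or absorbed. The proof also shows how little of the monoid is involved. Completeness needs only an element $a\not\leq0$ and, in the absorptive case, an element that absorbs it. Weak cancellativity is used only for the soundness of weak symmetry.

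\end{document}
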